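# Warm-Started Block Krylov Iterations and the Pass Complexity of Normalized Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Krylov methods approximate an extreme eigenvalue to accuracy $\epsilon$ in about $\epsilon^{-1/2}$ passes through the data, whatever the spectral gaps. First-order semidefinite solvers call such a method in every iteration, and the best earlier bound for the whole solve is about $\epsilon^{-3/2}$ passes. We determine the optimal exponent for $\min_X\max_{i\le m}\langle A_i,X\rangle$, where $X$ is an $n\times n$ positive semidefinite matrix of unit trace and $\|A_i\|\le1$. A pass is one round of $p$ matrix–vector queries, and arithmetic is exact. A warm-started block Krylov method reaches additive error $\epsilon$ in $\epsilon^{-5/6}\operatorname{polylog}(mn/\epsilon)$ passes, with $p$ polynomial in $1/\epsilon$ and $\log(mn)$. Conversely, if $n\ge(p/\epsilon)^C$ for an absolute constant $C$, then every randomized algorithm needs $\Omega(\epsilon^{-5/6})$ passes on some instance with $m=O(\epsilon^{-2}\log n)$, even to estimate the optimal value.

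## 1. Introduction

When a matrix does not fit in memory, reading it once costs more than multiplying it by many vectors. Wang, Zhang & Zhang [21] therefore advocated large blocks and counted passes. Following Musco & Musco [14], they proved gap-independent bounds for the block Lanczos method with $O(\epsilon^{-1/2}\log n)$ passes from a random start. They also removed the factor $\log n$ for a warm start. Their motivation came from convex solvers that compute a partial decomposition in every iteration and reuse the previous one [11, 12].

That warm-start theorem concerns a single matrix. It still spends more than $\epsilon^{-1/2}$ passes per call, and its hypothesis, a bounded principal angle, does not follow from its conclusion. It therefore does not say how many passes a whole optimization needs.

This paper answers that question for semidefinite programs. Let $A_1,\dots,A_m$ be real symmetric $n\times n$ matrices with $\|A_i\|\le1$, and write $A(y)=\sum_iy_iA_i$. Let $\mathcal D_n$ be the set of positive semidefinite matrices of unit trace, and $\mathcal S_m$ the probability simplex. The problem is

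$$
\mathrm{val}=\min_{X\in\mathcal D_n}\max_{i\le m}\langle A_i,X\rangle=\max_{y\in\mathcal S_m}\lambda_{\min}(A(y)).\tag{1.1}
$$

This is the usual normal form for trace-bounded programs with additive error [1, 2, 5]. For $m=1$ it is the eigenvalue problem.

The contributions are as follows.

- We solve (1.1) in $\tilde O(\epsilon^{-5/6})$ passes of width polynomial in $1/\epsilon$ and $\log(mn)$. This is fewer than the $\tilde O(1/\epsilon)$ iterations that mirror-prox takes when it is given exact matrix exponentials.
- We show that $\Omega(\epsilon^{-5/6})$ passes are necessary in the matrix–vector model once $n$ exceeds a fixed power of the width times $1/\epsilon$.
- The upper bound shows what the warm start saves. The algorithm runs a sequence of Krylov computations on different matrices, of depths $d_1,d_2,\dots$, and these satisfy $\sum_td_t^2=\tilde O(1/\epsilon)$. This is the budget of a single eigenvalue computation.

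Section 2 fixes notation and Section 3 states the results. Section 4 analyzes the random starting block, and Section 5 analyzes the algorithm. Section 6 proves the lower bound. Three auxiliary proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation and Passes

The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors. Put $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$. For $X\in\mathcal D_n$ and $y\in\mathcal S_m$, let

$$\operatorname{gap}(X,y)=\max_i\langle A_i,X\rangle-\lambda_{\min}(A(y))\ge0 .$$

A *pass of width $p$* is a batch of at most $p$ queries, chosen from the answers of earlier passes. Each query returns either $A(y)v$ or $(u^TA_iv)_{i\le m}$, for real vectors $y,u,v$ chosen by the algorithm. One sweep over the nonzero entries of the $A_i$, in any order, answers such a batch.

Let $0<\epsilon<1$ and $\ell=\max\{\ell_0,\log(mn/\epsilon)\}$, where $\ell_0$ is a large absolute constant. The letter $C$ denotes absolute constants, "poly" means at most $(\ell/\epsilon)^C$, and $\tilde O$ hides powers of $\ell$. The upper bound uses the parameters

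$$
\kappa=\ell^{-3},\quad \eta_0=\ell^{-5},\quad \rho=\ell^{-6},\quad \Lambda=\ell^2/\epsilon,\quad N_*=2\ell^7/\epsilon,\quad \delta=(\epsilon/\ell)^{C_0}.
$$

We write $O_*(\delta)$ for a quantity of size at most $(\ell/\epsilon)^C\delta$, where $C$ does not depend on $C_0$. The constant $C_0$ is chosen last, so that all such quantities are negligible.

### 2.2. Chebyshev Polynomials and Matrix Functions

Let $\mathcal R=\{z\in\mathbb C:0\le\operatorname{Re}z\le2,\ |\operatorname{Im}z|\le2\ell\}$ and $I_\eta=[-2\kappa,\,3\eta+1]$. The next lemma is proved in Appendix A.

**Lemma 2.1.** For every $\eta>0$ there is a function $q_\eta(z,\lambda)$ with the following properties.

1. It is a polynomial in $\lambda$ of degree $O(\sqrt{\ell(1+\eta)}\log(1/\delta))$.
2. It is holomorphic in $z$ on $\mathcal R$.
3. It satisfies $|q_\eta(z,\lambda)-(1+z\lambda)^{-1}|\le\delta$ on $\mathcal R\times I_\eta$.

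We also use the following bound [10]. On a positive definite matrix, $d$ Lanczos steps from a random start give a unit vector whose Rayleigh quotient is at least $(1-\varepsilon)\lambda_{\max}$, except with probability $1.648\sqrt n\,e^{-\sqrt\varepsilon(2d-1)}$.

## 3. Main Results

### 3.1. Upper and Lower Bounds

**Theorem 3.1 (Upper Bound).** Let $\|A_i\|\le1$ for all $i$. There is a randomized algorithm that makes $\tilde O(\epsilon^{-5/6})$ passes of poly width and, with probability at least $0.99$, returns $\bar X\in\mathcal D_n$ and $\bar y\in\mathcal S_m$ with $\operatorname{gap}(\bar X,\bar y)\le\epsilon$. The matrix $\bar X$ has poly rank and is returned in factored form. Apart from the queries, the algorithm uses $(m+n)\cdot\mathrm{poly}$ exact arithmetic operations and stored numbers.

*Proof.* Combine Theorem 4.2, on the starting block, with Lemma 5.3, on one round. Section 5.3 gives the details. ∎

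**Theorem 3.2 (Lower Bound).** There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $p\ge1$ and $n\ge(p/\epsilon)^C$. For some $m=O(\epsilon^{-2}\log n)$, no randomized algorithm with at most $c\epsilon^{-5/6}$ passes of width $p$ estimates $\mathrm{val}$ within $\epsilon$ with probability $2/3$ on every instance with $\|A_i\|\le1$. This remains true if a query $v$ returns all of $A_1v,\dots,A_mv$.

*Proof.* Lemma 6.1 gives two distributions on instances whose values differ by more than $2\epsilon$. Lemmas 6.2 and 6.5 show that the algorithm cannot tell them apart. ∎

One further pass evaluates $\mathcal A(X)$ for a factored $X$ of rank at most $p$. So the lower bound also applies to finding such a solution. When $n$ is a sufficiently large fixed power of $1/\epsilon$, the two theorems apply at the same width and match up to a power of $\log(1/\epsilon)$.

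### 3.2. Comparisons to the Existing Bounds

Table 1 lists the pass counts. The earlier methods apply a new matrix exponential in each iteration, at a cost of $\tilde O(\epsilon^{-1/2})$ Lanczos steps.

**Table 1.** Passes needed for (1.1) at poly width.

| Method | Outer iterations | Passes |
|---|---|---|
| Sketched matrix multiplicative weights [1, 5] | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-5/2})$ |
| Sketched mirror-prox [2, 15] with Lanczos | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-3/2})$ |
| Theorem 3.1 | $\tilde O(\epsilon^{-2/3})$ | $\tilde O(\epsilon^{-5/6})$ |
| Theorem 3.2 | | $\Omega(\epsilon^{-5/6})$ |

Our width is a large polynomial, so we do not improve the total number of products.

Eigenvalue problems give lower bounds of order $\epsilon^{-1/2}$, up to logarithms [3, 18]. Diagonal $A_i$ give matrix games. For these, Karmarkar, O'Carroll & Sidford [8] went below $1/\epsilon$ queries, and Kornowski & Shamir [9] proved lower bounds for deterministic algorithms.

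Several ingredients come from elsewhere.

- The step-size rule is that of Monteiro & Svaiter [13]. A related outer loop is used in [8].
- Lemma 4.1 adapts the complex interpolation proof of the multivariate Golden–Thompson inequality [19]. A recent preprint [22] shows that Oja's algorithm with a random real step size has nearly optimal regret on sequences fixed in advance. Our matrices depend on the iterates.
- The lower bound uses the conditional Gaussian description of queries from [18] and lazy sampling of a rotation as in [6]. It also uses pointer chasing [16] and information bounds on adaptivity [17].

## 4. Analysis of Random Initialization

The algorithm multiplies one starting block by a different polynomial filter in each round. The filters do not commute. We show that their product nevertheless grows as fast as the exponential of the sum, provided that several complex step sizes are run side by side.

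Let $z_j=1+i\theta_j$ for $j\le J$, where the $\theta_j$ form a grid on $[-2\ell,2\ell]$ with spacing at most $N_*^{-2}$ and $J=O(\ell N_*^2)$. Call a sequence $(\eta_t,H_t)_{t\le N}$ *admissible* if

- $N\le N_*$ and $\sum_t\|H_t\|\le N_*$, and
- each $H_t$ is real symmetric with spectrum in $I_{\eta_t}$.

For such a sequence put $F(z)=q_{\eta_N}(z,H_N)\cdots q_{\eta_1}(z,H_1)$.

**Lemma 4.1.** Every admissible sequence satisfies $\max_j\log\|F(z_j)\|\ge\lambda_{\max}(-\sum_tH_t)-C$.

*Proof.* Put $\lambda=\lambda_{\max}(-\sum_tH_t)$, so that $|\lambda|\le N_*$. Define

$$\tilde F(z)=F(z)\exp\big(-\lambda z+\cos1-\cos(z-1)\big),\qquad u=\log\|\tilde F\| .$$

The function $u$ is subharmonic on $\mathcal R$. For $z=x+i\theta\in\mathcal R$ we have $\operatorname{Re}\cos(z-1)\ge\cos1\cosh\theta$. By Lemma 2.1, each factor of $F$ has norm at most $e$ on $\mathcal R$, and at most $1+\delta$ when $x=0$. Hence

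$$u\le3N_*\ \text{on }\mathcal R,\qquad u\le N_*\delta\ \text{if }x=0,\qquad u\le-7N_*\ \text{if }|\theta|\ge2\ell-1 .$$

At $x_0=N_*^{-2}$ we have $F(x_0)=I-x_0\sum_tH_t+O(x_0^2N_*^2+N_*\delta)$. Therefore $u(x_0)\ge-Cx_0$.

Let $b=\max_\theta u(1+i\theta)$. The maximum principle on $0\le x\le1$ gives $u\le N_*\delta+x\max\{b,-N_*\}$. Evaluating at $x_0$ shows that $b\ge-C$. In particular, $b$ is attained at a point with $|\theta|<2\ell-1$.

The maximum principle on $1\le x\le2$ gives $u\le b+(x-1)(3N_*-b)$. The two bounds together give $u\le b+C$ for $|x-1|\le1/N_*$. By Cauchy's estimate, $\|\tilde F'(1+i\theta)\|\le CN_*e^b$ for $|\theta|\le2\ell-\frac12$.

So the grid point nearest the maximizer has $\|\tilde F(z_j)\|\ge e^b/2$. At that point, $\log\|F(z_j)\|\ge\lambda+b-\log2$. ∎

Let $\mathcal H$ be the real Hilbert space of tuples $U=(U^1,\dots,U^J)$ of complex $n\times s$ matrices, with $\langle U,V\rangle=\operatorname{Re}\sum_j\operatorname{tr}(U^{j*}V^j)$. Real symmetric matrices act on each block. The operator $Z$ multiplies block $j$ by $z_j$.

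**Theorem 4.2.** Let $\mathcal F$ be a fixed finite set of pairs $(\eta,H)$, and let $s\ge C(N_*\log(2|\mathcal F|)+\log J)$. Let $\Omega$ be a standard Gaussian $n\times s$ matrix, and put $U_0=(\Omega,\dots,\Omega)/(\sqrt J\|\Omega\|_F)$. With probability at least $0.999$, all admissible sequences from $\mathcal F$ simultaneously satisfy

$$\log\|F(Z)U_0\|\ge\lambda_{\max}\Big(-\sum_tH_t\Big)-C\ell .$$

*Proof.* Fix a sequence and an index $j$. The real or the imaginary part of a top right singular vector of $F(z_j)$ has squared norm at least $1/2$. Hence $\|F(z_j)\Omega\|_F^2\ge\frac12\|F(z_j)\|^2\chi^2_s$, where $\chi_s^2\ge s/4$ except with probability $e^{-s/4}$.

Take a union bound over the at most $J(2|\mathcal F|)^{N_*}$ choices, and use $\|\Omega\|_F^2\le2ns$. This gives $\|F(Z)U_0\|^2\ge\max_j\|F(z_j)\|^2/(16Jn)$. Now apply Lemma 4.1. ∎

Thus a large block allows the matrices $H_t$ to depend on the block itself.

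## 5. Gap-Independent Convergence Bounds

For $V\in\mathcal H\setminus\{0\}$, put $X(V)=\operatorname{Re}\sum_jV^jV^{j*}/\|V\|^2\in\mathcal D_n$. A round starts from a unit vector $U\in\mathcal H$ and a positive $y\in\mathcal S_m$. Define

$$a=\mathcal A(X(U)),\qquad B_i=A_i-a_iI,\qquad B(h)=\sum_ih_iB_i,\qquad \gamma=-\lambda_{\min}(B(y)).$$

Then $\|B_i\|\le2$, $\langle U,B_iU\rangle=0$ and $0\le\gamma\le2$. Put $(\mathcal B^*V)_i=\langle B_iU,V\rangle$. Let $\operatorname{tilt}(h)\in\mathcal S_m$ have entries proportional to $y_ie^{h_i}$.

### 5.1. The Implicit Step

The ideal step of size $\eta$ finds $(\Delta,w)$ such that

$$
(I+\eta ZB(w))(U+\Delta)=U,\qquad w=\operatorname{tilt}\big(\eta\,\mathcal A(X(U+\Delta))\big).\tag{5.1}
$$

The first equation is a step of shifted inverse iteration from the previous block. The second is a multiplicative weights update.

Put $\mathcal T=Z^{-1}+\eta B(y)$. For sources $e\in\mathcal H$ and $f\in\mathbb R^m$, consider the simpler system

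$$
\mathcal T\Delta=-\eta(B(w)U+e),\qquad w=\operatorname{tilt}\big(\eta(a+2\mathcal B^*\Delta+f)\big).\tag{5.2}
$$

Write $\zeta=(\Delta,w-y)$ and $|\zeta|=\|\Delta\|+\|w-y\|_1$. Throughout, assume $\eta_0\le\eta\le2\Lambda$ and $\eta\gamma\le\kappa$. Since $\operatorname{Re}(1/z_j)\ge1/(1+4\ell^2)\ge2\kappa$,

$$\langle V,\mathcal TV\rangle\ge\kappa\|V\|^2\quad\text{for all }V\in\mathcal H.\tag{5.3}$$

**Lemma 5.1.**

1. System (5.2) has a unique solution. Solutions for two pairs of sources satisfy
$$|\zeta-\zeta'|\le\frac{2\eta}{\kappa}\big(\|e-e'\|+\|f-f'\|_\infty\big).$$
2. Let $r(\eta)=|\zeta|$ for zero sources. Then $r(\eta)\le6\eta/\kappa$, and $r$ is Lipschitz with a poly constant.
3. For $\|e\|,\|f\|_\infty\le1$, the solution can be computed to any inverse-poly accuracy, with inverse-poly failure probability. This takes $\tilde O(\sqrt\eta)$ passes of poly width and $(m+n)\cdot\mathrm{poly}$ operations.

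*Proof.* (1) Eliminating $\Delta$ leaves a fixed-point equation on $\mathcal S_m$, which has a solution by Brouwer's theorem. For two solutions, (5.3) and Pinsker's inequality give

$$
\begin{aligned}
2\kappa\|\Delta-\Delta'\|^2&\le-2\eta\langle B(w-w')U+e-e',\,\Delta-\Delta'\rangle,\\
\|w-w'\|_1^2&\le\langle w-w',\log w-\log w'\rangle\\
&=2\eta\langle B(w-w')U,\Delta-\Delta'\rangle+\eta\langle w-w',f-f'\rangle .
\end{aligned}
$$

Add the two inequalities. The coupling terms cancel, and the left side is at least $\kappa|\zeta-\zeta'|^2$.

(2) The point $\zeta=0$ solves (5.2) for $e=-B(y)U$ and $f=-a$. So part 1 bounds $r(\eta)$. The zero-source solution for $\eta$ solves the system for $\eta'$ with

$$e=(1/\eta-1/\eta')Z^{-1}\Delta,\qquad f=(\eta/\eta'-1)(a+2\mathcal B^*\Delta).$$

So part 1 also gives the Lipschitz bound.

(3) See Appendix B. ∎

**Lemma 5.2.** If $\eta\,r(\eta)\le2\rho$, then (5.1) has a solution with $\frac45r(\eta)\le|\zeta|\le\frac43r(\eta)$. It can be computed to accuracy $\delta$ by $O(\ell)$ calls of Lemma 5.1(3).

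*Proof.* System (5.1) is (5.2) with the sources

$$e=B(w-y)\Delta,\qquad f_i=\frac{2\langle B_iU,\Delta\rangle+\langle\Delta,B_i\Delta\rangle}{\|U+\Delta\|^2}-2\langle B_iU,\Delta\rangle .$$

Both vanish to second order at $\zeta=0$. On the ball $|\zeta|\le R:=4\rho/\eta\le4/\ell$, they are $CR$-Lipschitz.

Let $\Phi(\zeta)$ be the solution of (5.2) with these sources. By Lemma 5.1, its Lipschitz constant on the ball is at most $C\rho/\kappa\le1/4$. Also $|\Phi(0)|=r(\eta)\le R/2$. So $\Phi$ is a contraction of the ball into the ball of radius $3R/4$, and its fixed point satisfies $|\zeta-\Phi(0)|\le|\zeta|/4$. Iterating $\Phi$ with errors at most $\delta/2$ gives the last claim. ∎

### 5.2. One Round

**Step 1: choose the step size.** Start with $\eta=\eta_0$ and repeat the following.

- (a) If $\eta\ge\Lambda$, stop.
- (b) Run Lanczos on $3I-B(y)$ to find a unit vector $v$ with $-v^TB(y)v\ge\gamma-\kappa/(4\eta)$. If $-\eta v^TB(y)v\ge\kappa/4$, stop. We call this a *curvature stop*.
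- (c) Otherwise $2\eta\gamma\le\kappa$. Estimate $2\eta\,r(2\eta)$ to within $\rho/10$. If the estimate is below $\rho$, double $\eta$ and continue. If not, bisect in $[\eta,2\eta]$ to find a new $\eta$ with $\rho/2\le\eta\,r(\eta)\le2\rho$, and stop. We call this a *movement stop*.

Initially $\eta_0\gamma\le\kappa$ and $\eta_0r(\eta_0)\le6\ell^{-7}\le\rho/2$. So $\eta\gamma\le\kappa$ and $\eta\,r(\eta)\le2\rho$ hold at every stop. By Lemma 5.1(2), the bisection needs $O(\ell)$ steps, and $\eta$ lies in a fixed set of poly size.

**Step 2: solve and sparsify.** Let $(\Delta,w)$ be the solution in Lemma 5.2, and compute $\hat w\in\mathcal S_m$ with $\|\hat w-w\|_1\le\delta$. Let $\tilde y$ be the empirical distribution of $C\ell/\delta^2$ samples from $\hat w$. The matrix Hoeffding inequality [20] gives $\|A(\tilde y)-A(\hat w)\|\le\delta$ with high probability. Round $\langle\hat w,a\rangle$ to a multiple $c$ of $\delta$, and put $H=\eta(A(\tilde y)-cI)$.

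**Step 3: filter the block.** Put $V=q_\eta(Z,H)U$ and $U^+=V/\|V\|$.

**Step 4: update the weights.** Put $\alpha=(\rho/\eta)^2\le\ell^{-2}$ after a curvature stop, and $\alpha=0$ otherwise. Put

$$X=(1-\alpha)X(V)+\alpha vv^T,\qquad y^+=\operatorname{tilt}(\eta\mathcal A(X)).$$

A round takes $\tilde O(\sqrt\eta)$ passes. We have $|\zeta|\le3\rho/\eta$ and $\|H-\eta B(w)\|\le4\eta\delta$. Hence $\|H\|\le3\eta$ and

$$\lambda_{\min}(H)\ge-\kappa-6\rho-4\eta\delta\ge-2\kappa .$$

The pair $(\eta,H)$ lies in a fixed set $\mathcal F$ with $\log|\mathcal F|\le\mathrm{poly}$. So a poly value of $s$ suffices in Theorem 4.2.

**Lemma 5.3.** Put $\Psi(h)=\log\sum_iy_ie^{h_i}$. Then

$$\Psi(\eta\mathcal A(X))+\log\|V\|-\eta c\le-g+O_*(\delta),$$

where $g\ge0$ always, and $g\ge\ell^{-16}\eta^{-2}$ after a curvature stop or a movement stop.

*Proof.* Write $B=B(w)$, $V^\circ=U+\Delta$, $X^\circ=X(V^\circ)$ and $\beta=2\eta\langle B,X^\circ\rangle$. Lemma 2.1 and the resolvent identity give $\|V-V^\circ\|=O_*(\delta)$.

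*The block.* We have $U=V^\circ-\Delta$ and $-\Delta=\eta ZBV^\circ$, and $\operatorname{Re}z_j=1$ for all $j$. Taking squared norms gives

$$1=\|V^\circ\|^2(1+\beta)+\|\Delta\|^2 .$$

Next expand $0=\langle U,BU\rangle=\langle V^\circ,BV^\circ\rangle-2\langle BV^\circ,\Delta\rangle+\langle\Delta,B\Delta\rangle$, and use $\|BV^\circ\|\le\|\Delta\|/\eta$. This gives

$$|\beta|\le16(1+\eta)\|\Delta\|^2 .\tag{5.4}$$

Since $(1+\eta)\|\Delta\|\le C/\ell$, we get $\beta^2\le\frac12\|\Delta\|^2$. From $-\log(1+\beta)\le-\beta+\beta^2$ it follows that

$$\log\|V^\circ\|+\eta\langle B,X^\circ\rangle\le-\tfrac14\|\Delta\|^2.\tag{5.5}$$

*The extra vector.* After a curvature stop, $\eta v^TBv\le-\kappa/4+6\rho$. Also $\eta\ge\kappa/8$, so (5.4) gives $|\beta|\le C\ell^{-6}$. Hence, for every kind of stop,

$$\eta\langle B,X\rangle\le\eta\langle B,X^\circ\rangle-\alpha\kappa/8+O_*(\delta).\tag{5.6}$$

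*The weights.* At $h^\circ=\eta\mathcal A(X^\circ)$ we have $\nabla\Psi(h^\circ)=w$ and $\Psi(h^\circ)=\langle w,h^\circ\rangle-\mathrm{KL}(w\|y)$. The function $\Psi$ is $1$-smooth in the maximum norm, and $\|\eta\mathcal A(X)-h^\circ\|_\infty\le2\eta\alpha+O_*(\delta)$. By Pinsker's inequality,

$$\Psi(\eta\mathcal A(X))\le\eta\langle B,X\rangle+\eta c-\tfrac12\|w-y\|_1^2+2\eta^2\alpha^2+O_*(\delta).\tag{5.7}$$

Add (5.5)–(5.7), and use $2\eta^2\alpha^2\le2\rho^2\alpha\le\alpha\kappa/16$. This proves the inequality with $g=\frac18|\zeta|^2+\alpha\kappa/16$.

After a movement stop, $|\zeta|\ge2\rho/(5\eta)$. After a curvature stop, $\alpha\kappa=\ell^{-15}\eta^{-2}$. Both cases give $g\ge\ell^{-16}\eta^{-2}$. ∎

### 5.3. Proof of Theorem 3.1

Start from the block $U_0$ of Theorem 4.2 and the uniform weights. Run rounds $t=1,\dots,N$ until $S:=\sum_t\eta_t\ge\Lambda$. Return

$$\bar X=\frac1S\sum_t\eta_tX_t,\qquad \bar y=\frac1S\sum_t\eta_t\tilde y_t .$$

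Then $S\le3\Lambda$ and $N\le\Lambda/\eta_0+1\le N_*$, so the sequence $(\eta_t,H_t)$ is admissible. The randomized subroutines are called poly many times. We set their failure probabilities so that they all succeed, together with Theorem 4.2, with probability $0.99$.

The normalizing constants of the weights telescope:

$$\sum_t\Psi_t(\eta_t\mathcal A(X_t))=\log\frac1m\sum_ie^{S\langle A_i,\bar X\rangle}\ge S\max_i\langle A_i,\bar X\rangle-\log m .$$

Those of the block telescope too, since $\prod_t\|V_t\|=\|F(Z)U_0\|$. By Theorem 4.2,

$$\sum_t\big(\log\|V_t\|-\eta_tc_t\big)\ge-S\lambda_{\min}(A(\bar y))-C\ell .$$

Summing Lemma 5.3 over the rounds therefore gives

$$S\cdot\operatorname{gap}(\bar X,\bar y)+\sum_tg_t\le C\ell\le\ell^2 .$$

Both terms on the left are nonnegative. The first yields $\operatorname{gap}(\bar X,\bar y)\le\epsilon$.

Only the last round can stop by rule (a). So the second term yields $\sum_t\eta_t^{-2}\le\ell^{18}+1$. By Hölder's inequality,

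$$\sum_t\sqrt{\eta_t}\le\Big(\sum_t\eta_t\Big)^{5/6}\Big(\sum_t\eta_t^{-2}\Big)^{1/6}=\tilde O(\epsilon^{-5/6}).$$

This bounds the number of passes. In the same way, $N\le(\sum_t\eta_t)^{2/3}(\sum_t\eta_t^{-2})^{1/3}=\tilde O(\epsilon^{-2/3})$. Round $t$ has depth $d_t=\tilde O(\sqrt{\eta_t})$, so $\sum_td_t^2=\tilde O(1/\epsilon)$. ∎

## 6. The Lower Bound

The hard instance is a chain of about $\epsilon^{-2/3}$ stages. Each stage hides the key to the next one. Once a key is known, finding the next takes about $\epsilon^{-1/6}$ passes, and this work cannot be done in advance.

### 6.1. The Hard Instance

Let $d$ be the largest power of two with $500d^6\le1/\epsilon$. Put

$$k=d^4,\quad D=\tfrac d2-1,\quad \mu=\frac1{8d^2},\quad \sigma=\frac\epsilon3,\quad K=\lceil256k^2\log n\rceil,\quad m=2kK+1 .$$

We rule out algorithms with $kD=\Omega(\epsilon^{-5/6})$ passes. Put

$$P=n^{1/100},\quad N_0=\lceil P^5\rceil,\quad N_1=\Big\lfloor\frac n{8kdN_0}\Big\rfloor,\quad Q=kDp(m+1).$$

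The hypothesis on $n$ ensures that $Q,k,d,1/\sigma,\log n\le\sqrt P$ and $N_1\ge n/P^7$. The symbol $o(1)$ refers to $n\to\infty$.

A *lane* is a copy of $\mathbb R^d$, whose coordinates we call sites. It has an input label and an output label in $\{\pm1\}^K$. It is either *free* or *pinned*, and carries the corresponding matrix

$$L_{\rm free}=\frac14\sum_{x<d}(e_x-e_{x+1})(e_x-e_{x+1})^T,\qquad L_{\rm pin}=L_{\rm free}+\frac14e_de_d^T .$$

Both matrices have norm at most $1$. The first annihilates $\psi=\mathbf 1/\sqrt d$. Telescoping and the Cauchy–Schwarz inequality give $L_{\rm pin}\succeq I/(4d^2)=2\mu I$. Let $E$ be the projector onto the first $d/2$ sites.

For $2\le b\le k+1$, draw a codebook $\chi_b$ of $N_0$ independent uniform labels. All entries of $\chi_1$ equal $\mathbf 1$. Draw independent uniform indices $u_b\le N_0$, and define the *keys* $g_b=\chi_b[u_b]$. Each stage $b\le k$ contains:

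- $N_0N_1$ free decoy lanes, with independent uniform labels;
- for each $u\le N_0$, a group of $N_1$ pinned decoy lanes, with input $\chi_b[u]$ and independent uniform outputs;
- one free *special* lane, with input $g_b$ and output $g_{b+1}$.

The lanes occupy at most $n/2$ coordinates. The other $n_0\ge n/2$ coordinates are padding.

Let $L$ be the direct sum of the lane matrices. For $b\le k$ and $j\le K$, let $W_{b,j}$ act as

- $a'_jE$ on each lane of stage $b-1$ with output $a'$, and
- $-a_jE$ on each lane of stage $b$ with input $a$.

These matrices vanish elsewhere. In *world $b$*, we also set all of them, including $L$, to zero on the special lanes of stages after $b$. Finally, add $I/(2k)$ to each $W_{1,j}$.

Let $(h_{xb})$ be a $k\times k$ Hadamard matrix. Let $S_1,\dots,S_m$ be $L/3$ together with the matrices $\pm\frac13\sum_bh_{xb}W_{b,j}$, for $x\le k$ and $j\le K$. The instance is

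$$A_i=OS_iO^T+\sigma G_i .$$

Here $O$ is a Haar orthogonal matrix. The $G_i$ are independent symmetric Gaussian (GOE) matrices, with variance $1/n$ off the diagonal and $2/n$ on it.

**Lemma 6.1.** With probability $1-o(1)$, all $\|A_i\|\le1$, and $\mathrm{val}\le\epsilon$ in world $k$, while $\mathrm{val}\ge3.6\epsilon$ in world $k-1$.

*Proof.* We have $\|S_i\|\le0.7$. With probability $1-o(1)$, all $\|G_i\|\le3$. The noise then changes the value by at most $\epsilon$.

In world $k$, let $X$ be the average of $\psi\psi^T$ over the $k$ special lanes. Since $\psi^TE\psi=1/2$, we get $\langle L,X\rangle=0$ and $\langle W_{b,j},X\rangle=0$ for all $b$ and $j$.

In world $k-1$, put $Y=K^{-1}\sum_{b\le k}\sum_jg_{b,j}W_{b,j}$. On a lane of stage $b$ with labels $(a,a')$, it acts as

$$\frac I{2k}+\frac{\langle a',g_{b+1}\rangle\mathbf 1_{b<k}-\langle a,g_b\rangle}K\,E .$$

The coefficient of $E$ is zero on the special lanes of stages $b<k$, and at least $-2$ on pinned lanes. By Hoeffding's inequality, it is at least $-1/(4k)$ on all free decoys with probability $1-o(1)$. On the last special lane and on the padding, $Y=I/(2k)$. Therefore

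$$L+\mu Y\succeq\frac\mu{4k}I .$$

Let $X\in\mathcal D_n$ and $\nu=\max_i\langle S_i,X\rangle$. Then $\langle L,X\rangle\le3\nu$. Orthogonality of the Hadamard matrix gives $\|(\langle W_{b,j},X\rangle)_{b\le k}\|\le3\nu$ for each $j$. Hence $\langle Y,X\rangle\le3\sqrt k\,\nu$.

Since $\mu\sqrt k=1/8$, we obtain $\frac{27}8\nu\ge\frac\mu{4k}$. Thus $\nu\ge1/(108d^6)\ge4.6\epsilon$. ∎

### 6.2. Reduction to Noisy Inner Products

Let $S_i'$ be $S_i$ without the known multiple of the identity, restricted to the lanes. A *register machine* builds vectors $w_1,\dots,w_Q$ in the lane coordinates. Register $t$ has a prescribed index $i_t$ and a prescribed pass number $\pi(t)\le kD$, which is nondecreasing in $t$. Its value is

$$w_t=S'_{i_t}\sum_{s:\,\pi(s)<\pi(t)}\alpha_{ts}w_s+\frac\sigma{\sqrt n}\,\xi_t,\tag{6.1}$$

where the $\xi_t$ are independent standard Gaussian vectors. The machine does not see the registers. It sees only

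$$\Gamma_{st}=\langle w_s,w_t\rangle+\Gamma^0_{st},\qquad \Gamma^0=\frac{\sigma^2}n\big(n_0I+\sqrt{n_0}\,G\big).$$

Here $G$ is an independent $Q\times Q$ GOE matrix with off-diagonal variance $1$. Each observation therefore has independent Gaussian noise of variance at least $\tau^2=\sigma^4/(2n)$.

The vector $\alpha_t$ is a function of the entries of $\Gamma$ from earlier passes. It satisfies $\|\alpha_t\|\le2/\sigma$ and $\alpha_t^T\Gamma\alpha_t\le1$.

**Lemma 6.2.** For any algorithm with $kD$ passes of width $p$, there is a randomly chosen register machine that reproduces its output up to total variation distance $o(1)$, in every world.

The proof is in Appendix C. From now on we fix one machine.

With probability at least $1-1/n$, we have $\Gamma^0\succeq0$ and all $\|\xi_t\|\le2\sqrt n$. The constraint on $\alpha_t$ then gives $\|\sum_s\alpha_{ts}w_s\|\le1$, and so

$$\sum_t\|w_t\|^2\le4Q.\tag{6.2}$$

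Let $\mathcal Z$ denote all hidden data: the codebooks, the indices, the labels and the $\xi_t$.

**Lemma 6.3.** Let $\mathcal Y,Z_1,\dots,Z_M$ be functions of $\mathcal Z$, where the $Z_r$ are independent and identically distributed given $\mathcal Y$, and $M\ge P^5$. Let $r$ be an independent uniform index. Let $Z'$ be a fresh copy of $Z_1$ given $\mathcal Y$. Then $(\mathcal Y,\Gamma,Z_r)$ and $(\mathcal Y,\Gamma,Z')$ are within total variation distance $1/P$.

*Proof.* Put $\Sigma_t=\sum_{s\le t}\|w_s\|^2$. By (6.1), $\Sigma_t\le9\sigma^{-2}\Sigma_{t-1}+2\|\xi_t\|^2$. Reveal $\Gamma$ one entry at a time, column by column. The Gaussian channel bound gives

$$I(\Gamma;\mathcal Z)\le Q^2\log\big(1+\mathbb E\Sigma_Q^2/\tau^2\big)\le CQ^2\big(Q\log(1/\sigma)+\log n\big)\le P^3 .$$

By conditional independence, $\sum_rI(\Gamma;Z_r\mid\mathcal Y)\le I(\Gamma;\mathcal Z)$. Pinsker's inequality and Jensen's inequality finish the proof. ∎

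The matrices $S'_i$ do not couple different lanes. Stack the values of all registers on one lane into a vector $\mathbf w\in\mathbb R^{Qd}$, indexed by register and site. Then (6.1) reads

$$\mathbf w=\frac\sigma{\sqrt n}R\boldsymbol\xi,\qquad R=(I-\mathcal L)^{-1}.$$

The matrix $\mathcal L$ is strictly lower triangular, with $\|\mathcal L\|_F\le2\sqrt{Qd}/\sigma\le2P$. It depends only on $\Gamma$ and on the stage, type and labels of the lane. So $R$ is defined even for a hypothetical lane that is not in the instance.

**Lemma 6.4.** In any world and any stage $b$, each of the following hypothetical lanes has $\|R\|\le P^6$ with probability $1-O(1/P)$:

1. a free lane with fresh uniform labels;
2. a pinned lane with input $g_b$ and a fresh uniform output.

*Proof.* For case 1, consider $N_1$ free decoys of stage $b$. For case 2, consider group $u_b$, and let $\mathcal Y=(u_b,g_b)$. Let $Z_r$ consist of the labels and the noise of the $r$-th lane.

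By (6.2) and Markov's inequality, a uniformly chosen one of these lanes has $\|\mathbf w\|^2\le4QP/N_1$ with probability $1-O(1/P)$. By Lemma 6.3, so does a hypothetical lane with fresh labels and fresh noise $\boldsymbol\xi'$.

For fresh noise, $\|R\boldsymbol\xi'\|\ge\|R\|/P$ except with probability $1/P$. Hence $\|R\|^2\le4QnP^3/(\sigma^2N_1)\le P^{12}$. ∎

### 6.3. Each Stage Costs $D$ Passes

Let $\Gamma^{(T)}$ be the part of $\Gamma$ revealed up to pass $T$. Let $\delta_b$ be the total variation distance between worlds $b$ and $b-1$ for the joint law of all keys and $\Gamma^{(bD)}$. Put $\delta_0=0$.

**Lemma 6.5.** For $1\le b\le k$ we have $\delta_b\le\delta_{b-1}+O(1/P)$. Consequently $\delta_k=o(1)$.

*Proof.* Work in world $b-1$ and put $T_0=(b-1)D$. Consider the matrix $R$ that the special lane of stage $b$ would have if it were switched on. Restrict it to registers with $\pi(t)\le T_0+D$.

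Split the pairs $(t,x)$ of a register and a site into three sets:

- *past*: $\pi(t)\le T_0$;
- *far*: $\pi(t)>T_0$ and $x>d/2+\pi(t)-T_0$;
- *near*: all the others.

On a lane, every $S'_i$ is tridiagonal. So far entries depend only on past and far entries, and $I-\mathcal L$ is block lower triangular in this order. This holds for every lane. The diagonal blocks of $R$ are thus the inverses of the diagonal blocks of $I-\mathcal L$. We bound each of the three by $P^6$.

*The far block.* Labels act only on sites $x\le d/2$, so this block does not depend on them. It equals the far block of a free lane with fresh labels. Lemma 6.4(1) applies.

*The near block.* Its sites satisfy $x\le d-1$, so it is the same for free and pinned lanes. In world $b-1$, the index $u_{b+1}$ is independent of $\Gamma$ and of all other hidden data. Apply Lemma 6.3 to the codebook $\chi_{b+1}$, with $\mathcal Y=g_b$. This replaces $g_{b+1}$ by a fresh label at a cost of $1/P$. Then Lemma 6.4(2) applies.

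*The past block.* For $b=1$ this block is the identity. For $b\ge2$ it is a function of $(g_b,g_{b+1},\Gamma^{(T_0)})$. We may therefore move to world $b-2$ at a cost of $\delta_{b-1}$. There both $u_b$ and $u_{b+1}$ are independent of everything else. Two uses of Lemma 6.3 replace both keys by fresh labels. Then Lemma 6.4(1) applies.

All three bounds hold except with probability $\delta_{b-1}+O(1/P)$. Write $I-\mathcal L=\mathcal D-\mathcal N$, where $\mathcal D$ is block diagonal. Then $(\mathcal D^{-1}\mathcal N)^3=0$ and $\|\mathcal N\|\le2P$, so

$$\|R\|=\Big\|\sum_{j=0}^2(\mathcal D^{-1}\mathcal N)^j\mathcal D^{-1}\Big\|\le P^{21}.$$

Also $\|\boldsymbol\xi\|^2\le P^2$ except with probability $1/P$. So the special lane has $\|\mathbf w\|^2\le P^{44}/n$ when it is switched on. The same bound holds when it is off, since then $R=I$.

Now condition on $\mathcal Z$. Given the earlier entries of $\Gamma$, the next entry is Gaussian in both worlds, with the same variance. The two means differ only through this one lane. Let $\Xi$ be the Euclidean norm of all these differences up to pass $bD$, divided by $\tau$. We have shown that, in world $b-1$,

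$$\Xi\le\frac{2P^{44}}{n\tau}\le\frac{P^{46}}{\sqrt n}\le\frac1P$$

except with probability $\delta_{b-1}+O(1/P)$.

Consider an intermediate process. It uses the means of world $b$ until the running value of $\Xi$ is about to exceed $1/P$, and those of world $b-1$ afterwards. Its relative entropy with respect to world $b-1$ is at most $1/(2P^2)$. So it is within total variation distance $1/P$ of that world.

It follows that the intermediate process switches with probability at most $\delta_{b-1}+O(1/P)$. It can be coupled to agree with world $b$ until it switches. This proves the recursion, and $\delta_k=O(k/P)=o(1)$. ∎

By Lemma 6.1, an estimate of $\mathrm{val}$ within $\epsilon$ distinguishes world $k$ from world $k-1$. By Lemmas 6.2 and 6.5, no algorithm with $kD$ passes can do so with constant advantage. This proves Theorem 3.2.

## 7. Conclusions and Discussions

In the matrix–vector model, with polynomial width and sufficiently high dimension, the pass complexity of (1.1) has exponent $5/6$. The exponent is the midpoint of $1$ and $2/3$. The squared Krylov depths sum to $\tilde O(\epsilon^{-1})$, there are $\tilde O(\epsilon^{-2/3})$ rounds, and the hard instance shows that the resulting Cauchy–Schwarz bound cannot be improved by any method.

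Three questions remain. We have not optimized the width, and the smallest width that permits this number of passes is unknown. The algorithm is analyzed in exact arithmetic. Finally, the lower bound concerns matrix–vector queries to dense matrices. It does not cover diagonal instances, or streaming algorithms that process the entries in other ways.

## Appendix A. Proof of Lemma 2.1

Let $T$ be the Chebyshev polynomial of degree $d$, rescaled to $I_\eta$. Put

$$q_\eta(z,\lambda)=\frac{1-T(\lambda)/T(-1/z)}{1+z\lambda}.$$

This is a polynomial in $\lambda$, because the numerator vanishes at $\lambda=-1/z$.

For $z\in\mathcal R\setminus\{0\}$, the point $\omega=-1/z$ satisfies $\operatorname{Re}\omega\le0$ and $|\omega|\ge1/(3\ell)$. Its distances to the two endpoints of $I_\eta$ therefore sum to at least $|I_\eta|+1/(4\ell)$. Hence

$$|T(\omega)|\ge\sinh\Big(d\,\operatorname{arccosh}\Big(1+\frac1{4\ell|I_\eta|}\Big)\Big)\ge\frac2\delta$$

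for a suitable $d=O(\sqrt{\ell(1+\eta)}\log(1/\delta))$.

The function $1/T(-1/z)$ extends holomorphically to $z=0$, so $q_\eta$ is holomorphic on $\mathcal R$. On $\mathcal R\times I_\eta$ we have $|T(\lambda)|\le1$ and $\operatorname{Re}(1+z\lambda)\ge1-4\kappa\ge\frac12$. This gives the error bound. ∎

## Appendix B. Proof of Lemma 5.1(3)

We have $\mathcal T^{-1}=Z(I+\eta ZB(y))^{-1}$. By Lemma 2.1, it can be applied to any inverse-poly accuracy in $\tilde O(\sqrt\eta)$ passes. Applying $\mathcal B^*$ takes one pass.

Eliminating $\Delta$ from (5.2) gives $w=\operatorname{tilt}(h-Mw)$, where

$$M_{ij}=2\eta^2\langle B_iU,\mathcal T^{-1}B_jU\rangle,\qquad h=\eta(a+f)-2\eta^2\mathcal B^*\mathcal T^{-1}e .$$

By (5.3), $\langle x,Mx\rangle\ge0$ for all $x$, and all $|M_{ij}|$ are at most a known poly bound $\bar M$.

Draw independent standard Gaussian elements $\Xi_1,\dots,\Xi_{s'}$ of $\mathcal H$, and form

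$$\hat M=\frac{2\eta^2}{s'}\sum_{r\le s'}(\mathcal B^*\mathcal T^{-1}\Xi_r)(\mathcal B^*\Xi_r)^T$$

in factored form. Each entry is an average of products of two Gaussians, with mean $M_{ij}$. Fix any inverse-poly $\delta'$. By Bernstein's inequality, a poly value of $s'$ makes all entries accurate to within $\delta'$ with high probability. Compute $\hat h$ to the same accuracy.

No further passes are needed to find $w$. Put $\vartheta=1/(1+\bar M^2)$ and $w^0=y$, and iterate

$$w^{j+1}\propto(w^j)^{1-\vartheta}\operatorname{tilt}(\hat h-\hat Mw^j)^{\vartheta}.$$

Up to a constant vector and an error of at most $2\vartheta\delta'$ in each entry,

$$\log(w^{j+1}/w)=(1-\vartheta)\log(w^j/w)-\vartheta M(w^j-w).$$

Take the inner product with $w^{j+1}-w$. This gives

$$
\begin{aligned}
\mathrm{KL}(w\|w^{j+1})\le{}&(1-\vartheta)\mathrm{KL}(w\|w^j)-\vartheta\,\mathrm{KL}(w^{j+1}\|w)-(1-\vartheta)\mathrm{KL}(w^{j+1}\|w^j)\\
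&-\vartheta\langle w^{j+1}-w,\,M(w^j-w)\rangle+4\vartheta\delta' .
\end{aligned}
$$

Since $\langle x,Mx\rangle\ge0$, the term with $M$ is at most $\vartheta\bar M\|w^{j+1}-w\|_1\|w^{j+1}-w^j\|_1$. By Pinsker's inequality and $\vartheta\bar M^2=1-\vartheta$, the two negative terms absorb it. Thus

$$\mathrm{KL}(w\|w^{j+1})\le(1-\vartheta)\mathrm{KL}(w\|w^j)+4\vartheta\delta'.$$

Initially $\mathrm{KL}(w\|y)\le2\|h-Mw\|_\infty\le\mathrm{poly}$. So poly many iterations, each costing $O(ms')$ operations, give $\|w^j-w\|_1=O(\sqrt{\delta'})$. One more application of $\mathcal T^{-1}$ recovers $\Delta$. ∎

## Appendix C. Proof of Lemma 6.2

Let each query $v$ return every $A_iv$. This answers both kinds of query in Section 2.1. By Gram–Schmidt, we may assume that the queries $v_1,v_2,\dots$ are orthonormal. The known multiples of the identity can be added by the algorithm itself. So we replace $S_i$ by $S'_i$, extended by zero to the padding.

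*Step 1: fresh noise.* Let $\Pi_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By orthogonal invariance of the GOE, conditionally on the past,

$$A_iv_t\overset{d}{=}\sum_{s<t}(v_t^TA_iv_s)\,v_s+\Pi_t\Big(OS_i'O^Tv_t+\frac\sigma{\sqrt n}\xi\Big)+\frac\sigma{\sqrt n}\,\omega\,v_t .$$

Here $\xi\in\mathbb R^n$ and $\omega\in\mathbb R$ are fresh standard Gaussians. The first sum is determined by earlier answers. So the true oracle can be simulated, without extra passes, from one that returns $O(S'_iO^Tv+\sigma\xi/\sqrt n)$ with fresh noise each time.

*Step 2: only inner products matter.* For each answer of this oracle, store $S'_iO^Tv+\sigma\xi/\sqrt n\in\mathbb R^n$ as a hidden vector. At pass $0$, also create $kDp$ hidden *seeds* $\sigma\xi/\sqrt n$. There are $Q$ hidden vectors in total.

The simulator samples $O$ lazily. It keeps a set of active hidden vectors together with their images under $O$. Given these, $O$ is Haar distributed between the two orthogonal complements.

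Suppose that a query has a component orthogonal to the active images. The preimage of that component then has a uniform direction in the hidden complement. The simulator realizes this direction by orthogonalizing an unused seed, which becomes active. This is valid because nothing shown to the algorithm so far depends on that seed.

After all queries of a pass are processed, each $O^Tv$ is a known combination $\alpha$ of hidden vectors from earlier passes. Each new answer then becomes active. Its component orthogonal to the active span is mapped to a uniformly random direction orthogonal to the active images.

Every operation here uses only the Gram matrix $\Gamma$ of the hidden vectors. Since $\|v\|=1$, we have $\alpha^T\Gamma\alpha=1$.

*Step 3: the padding.* On the lane coordinates, the hidden vectors satisfy (6.1). On the padding they are pure noise. So the padding adds to $\Gamma$ an independent matrix $\frac{\sigma^2}nN^TN$, where $N$ is a standard Gaussian $n_0\times Q$ matrix.

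With probability $1-o(1)$, this matrix is at least $\frac{\sigma^2}4I$, and then $\|\alpha\|\le2/\sigma$. We let the simulator use $\alpha=0$ whenever its rule is undefined or violates this bound. This changes the process with probability $o(1)$.

Finally, if $Q^3/n_0\to0$, then the total variation distance between $N^TN$ and $n_0I+\sqrt{n_0}\,G$ tends to zero [4, 7]. Making this replacement and fixing the coins of the algorithm and the simulator gives a register machine. ∎

## References

1. S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
2. M. Baes, M. Bürgisser and A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.*, 2013.
3. A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
4. S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.
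5. Y. Carmon, J. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
7. T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
8. I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. FOCS, 2025.
9. G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025.
10. J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
11. Z. Lin and S. Wei. A block Lanczos with warm start technique for accelerating nuclear norm minimization algorithms. arXiv:1012.0365, 2010.
12. R. Mazumder, T. Hastie and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.*, 2010.
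13. R. Monteiro and B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 2012.
14. C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS, 2015.
15. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
16. N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
17. D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
18. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
19. D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.*, 2017.
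20. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
21. S. Wang, Z. Zhang and T. Zhang. Improved analyses of the randomized power method and block Lanczos method. arXiv:1508.06429, 2015.
22. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
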